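# Model Reductions for Sampling: A Sharp Threshold for the Universality of Gibbs Sampling on Binary Pairwise Factor Graphs

Claude

*Autonomous unpublished manuscript*

**We determine when Gibbs sampling on a binary pairwise (Ising) model can do the work of an arbitrary efficient sampling algorithm. Fix a maximum degree $\Delta\ge3$, and allow couplings and fields of either sign and of magnitude at most $\beta$. If $(\Delta-1)\tanh\beta>1$, every randomized circuit of size $s$ can be converted into such a model, in which majority votes over disjoint sets of logarithmically many spins reproduce the circuit's output to total variation error $\varepsilon$. The conversion time and the mixing time, from any initial state, are polynomial in $s/\varepsilon$. If $(\Delta-1)\tanh\beta\le1$, no such conversion exists. On the square lattice, the conversion exists for every $\beta$ above the critical coupling $\frac12\log(1+\sqrt2)$. Above these thresholds, estimating one marginal of a rapidly mixing model is complete for randomized polynomial time, as a promise problem.**

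## 1 Introduction

One reason to rewrite a statistical model in a restricted form is to hand it to an algorithm, or a machine, that accepts only that form. The best-known example is the Boltzmann machine, which runs the Gibbs sampler on a binary pairwise factor graph. Such a translation is useful only if the new model has the right distribution and the sampler reaches that distribution in reasonable time.

Eaton and Ghahramani (2013) dealt with the first requirement. They showed that planar binary pairwise factor graphs represent all positive discrete models exactly, and all other discrete models in a limit. They left open how reductions interact with the difficulty of inference, and singled out parameter magnitude as a measure of difficulty worth studying. In their experiments, more accurate reductions needed larger parameters and much longer runs of the Gibbs sampler.

We ask for the strongest form of the second requirement. Suppose that a distribution can be sampled efficiently by any algorithm at all. Can it be rewritten as a binary pairwise model, with degree and parameters bounded by fixed constants, on which the ordinary Gibbs sampler mixes in polynomial time? We call a class of models *Gibbs universal* if this is always possible. The definition allows an inverse polynomial error and reads each output bit by a short majority vote. Neither allowance can simply be dropped.

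Our main result is that the Ising models of maximum degree $\Delta\ge3$, with couplings and fields chosen freely in $[-\beta,\beta]$, are Gibbs universal if and only if

$$(\Delta-1)\tanh\beta>1. \tag{1.1}$$

We also prove that models on the square lattice are Gibbs universal whenever $\beta$ exceeds the critical coupling of that lattice.

Condition 1.1 is already known as the point where worst-case inference becomes NP-hard. Our result concerns the instances beyond this point on which the Gibbs sampler still works, and shows that they encode every efficient randomized algorithm. In particular, a deterministic substitute for Gibbs sampling on these instances would derandomize all of BPP.

Section 2 reviews earlier work and fixes notation. Section 3.1 defines our reductions, sections 3.2 to 3.7 contain the proofs, and section 3.8 summarizes them. Section 4 draws consequences for inference.

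## 2 Fundamentals

**2.1 Reductions and Dynamics.** Universality theorems for spin models usually concern equilibrium. This is true of Eaton and Ghahramani (2013), of the low-energy simulations of De las Cuevas and Cubitt (2016), and of the theory of efficient representation in Reinhart and De les Coves (2026). Closest to our setting are Crosson, Bacon, and Brown (2010). Using fault-tolerant circuits, they encode a computation in the equilibrium distribution of a spin system at a sufficiently low constant temperature. A statement about equilibrium does not bound the time needed to reach it.

The idea of computing by a reversible random walk goes back to Bennett (1982), and Sinclair and Jerrum (1989) sample by walking up and down a tree of partial solutions. Our first step, proposition 6, is a version of these ideas. It needs parameters that grow with the circuit.

For quantum systems, Rouzé, Stilck França, and Alhambra (2024) prove that Gibbs samplers are universal when the inverse temperature grows polynomially with the size. Bergamaschi, Chen, and Liu (2024) obtain quantum universality at constant temperature with the help of adaptive measurements. We know of no earlier universality theorem for classical Gibbs sampling that combines fixed bounds on degree and parameters with polynomial mixing, and of none that locates a threshold.

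**2.2 Inference at Bounded Coupling Strength.** When $(\Delta-1)\tanh\beta<1$, belief propagation converges (Mooij & Kappen, 2007), and the self-avoiding-walk (SAW) tree of Weitz (2006) approximates marginals in deterministic polynomial time (Zhang, Liang, & Bai, 2011). Under condition 1.1, approximating the partition function is NP-hard (Sly & Sun, 2014; Galanis, Štefankovič, & Vigoda, 2016).

The hardness proofs use a gadget due to Sly (2010), whose terminals are nearly independent given a two-valued phase. Goldberg, Jerrum, and McQuillan (2015) give a planar gadget of this kind for the hard-core model at large activity. We also use phase gadgets, but Sly's cannot be used as it stands. It attains inverse polynomial accuracy at polynomial size, and the Gibbs sampler then needs superpolynomial time to change its phase.

We overcome this in two ways. On the lattice we use strips of logarithmic height, which are both accurate and fast. For general graphs we cancel the error of a constant-size Sly gadget exactly, using a weak-coupling version of the soft-XOR constructions of Eaton and Ghahramani.

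**2.3 Definitions.** Variables take values in $\{0,1\}$ or $\{-1,1\}$, as convenient. A positive factor graph defines a distribution proportional to a product of positive factors. The *oscillation* of a factor $\psi$ is $\log(\max\psi/\min\psi)$. A factor graph has *width* at most $W$ if its variables can be ordered so that, at every cut in the order, the factors with variables on both sides have total oscillation at most $W$. Conditioning does not increase the width. The width of a disjoint union is at most the largest width of its parts.

An *Ising model* is a distribution

$$Q(\sigma)\propto\exp\Big(\sum_{uv}J_{uv}\sigma_u\sigma_v+\sum_vh_v\sigma_v\Big). \tag{2.1}$$

Its *parameters* are the couplings $J_{uv}$ and the fields $h_v$, and $|Q|$ denotes its number of spins. Let $\mathcal I(\Delta,\beta)$ be the class of models with maximum degree at most $\Delta$ and all parameters in $[-\beta,\beta]$. Let $\mathcal L(\beta)$ be the class of models on finite subgraphs of $\mathbb Z^2$ with parameters in the same range. Put $\beta_c=\frac12\log(1+\sqrt2)$.

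The *Gibbs sampler* for a positive distribution $\mu$ on $N$ variables repeatedly picks a uniformly random variable and redraws it given the others. Write $\mu[f]$ for an expectation, and $\operatorname{Var}_vf$ for the variance of $f$ given all variables except $v$. Then

$$\mu[\operatorname{Var}_vf]=\min\big\{\mu[(f-g)^2]:\ g\text{ does not depend on }v\big\}. \tag{2.2}$$

The *relaxation time* $\tau(\mu)\ge1$ is the least constant such that, for all $f$,

$$\operatorname{Var}_\mu f\le\tau(\mu)\,\mathcal E_\mu(f),\qquad\text{where }\ \mathcal E_\mu(f)=\sum_v\mu[\operatorname{Var}_vf]. \tag{2.3}$$

From any initial state, the sampler is within total variation distance $\varepsilon$ of $\mu$ after $\lceil N\tau(\mu)\log(1/(\varepsilon\min\mu))\rceil$ updates (Levin & Peres, 2017). In our two classes $\log(1/\min\mu)=O(N)$, so it suffices to bound $\tau$.

Two distributions are *$\delta$-close* if their ratio lies in $[e^{-\delta},e^\delta]$ everywhere. Their total variation distance is then at most $\delta$.

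## 3 Theory

**3.1 Definition of Reduction.** A *sampling circuit* of size $s$ is a sequence of $s$ gates. Each gate is a fair coin or a Boolean function of at most two earlier gates, and $n$ distinct gates are designated as outputs. A *readout* of a model is a list of disjoint sets of spins $B_1,\dots,B_n$, each of odd size. We write $X_i$ for the majority of the spins in $B_i$.

**Definition 1.** *A class of Ising models is "Gibbs universal" if there is a deterministic algorithm that takes a sampling circuit and $\varepsilon\in(0,\frac12]$, runs in time polynomial in $M=s/\varepsilon$, and returns a model $Q$ in the class together with a readout, such that:*

1. *Accuracy: $(X_1,\dots,X_n)$ is within total variation distance $\varepsilon$ of the circuit's output.*
2. *Locality: $|B_i|=O(\log(n/\varepsilon))$.*
3. *Rapid mixing: $\tau(Q)\le M^{O(1)}$.*

Throughout, implied constants may depend on $\Delta$ and $\beta$.

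Single spins could not serve as outputs. With bounded degree and parameters, each spin takes either value with probability bounded away from zero. The next result shows that the error, and a polynomial cost in $1/\varepsilon$, are also unavoidable.

**Proposition 2.** *Let $Q$ be a positive distribution with a readout whose sets have size at most $b$.*

1. *If $X$ has exactly the positive distribution $P$, then $\tau(Q)\ge\tau(P)/b$.*
2. *If $(X_1,X_2)$ is within total variation distance $\varepsilon$ of two copies of one fair spin, then $\tau(Q)\ge(1-4\varepsilon^2)/(4b\varepsilon)$.*

**Proof.** Let $f$ be a function of $X$, and let $v\in B_i$. In equation 2.2, take $g$ to be the mean of $f$ given $(X_j)_{j\ne i}$. This gives $Q[\operatorname{Var}_vf]\le P[\operatorname{Var}_if]$. Hence $\mathcal E_Q(f)\le b\,\mathcal E_P(f)$, which proves part 1. For part 2, take $f=X_1$ and $g=X_2$. Then $\mathcal E_Q(f)\le4b\varepsilon$, while $\operatorname{Var}f\ge1-4\varepsilon^2$. ∎

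Thus an exact reduction that only adds latent variables never accelerates the Gibbs sampler.

**3.2 Relaxation Times.** We need three tools. They are variants of the perturbation principle of Holley and Stroock (1987), the cutwidth bound of Berger, Kenyon, Mossel, and Peres (2005), and Markov chain decomposition (Jerrum, Son, Tetali, & Vigoda, 2004).

**Lemma 3.** *If $\mu$ and $\nu$ are $\delta$-close, then $\tau(\mu)\le e^{2\delta}\tau(\nu)$. If $\nu$ is a marginal of $\mu$, then $\tau(\nu)\le\tau(\mu)$.*

**Proof.** The variance and each term of $\mathcal E$ are minima of mean squares, so each changes by a factor of at most $e^\delta$. The second claim is proposition 2 with $b=1$. ∎

**Lemma 4.** *Let $\mu$ be a positive distribution on $N$ ordered variables.*

1. *Suppose that some distribution $\nu$ satisfies $\mu(z_{\le t})\,\nu(z_{>t})\le K\mu(z)$ for all $z$ and all $0\le t\le N$. Then $\tau(\mu)\le4KN$.*
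2. *If $\mu$ is given by a factor graph of width at most $W$, then $\tau(\mu)\le4Ne^{2W}$.*

**Proof.** Draw $z\sim\mu$ and $z'\sim\nu$ independently, and put $z^t=(z_{\le t},z'_{>t})$. The law of each $z^t$ is at most $K\mu$. Let $f_t$ be the mean of $f$ given all variables except $t$. Since $f_t(z^t)=f_t(z^{t-1})$,

$$\mathbb E\big(f(z^t)-f(z^{t-1})\big)^2\le4K\mu[(f-f_t)^2]=4K\mu[\operatorname{Var}_tf].$$

By the Cauchy-Schwarz inequality, $\operatorname{Var}_\mu f\le\mathbb E(f(z)-f(z'))^2\le4KN\mathcal E_\mu(f)$.

For part 2, use an order of width $W$ and write $\mu(z)=A(z_{\le t})B(z_{>t})C(z)/Z$. Here $A$ and $B$ are distributions and $e^{-W}\le C\le1$, so $Z\ge e^{-W}$. The two marginals are at most $A/Z$ and $B/Z$. Hence part 1 applies with $\nu=\mu$ and $K=e^{2W}$. ∎

**Lemma 5.** *Let $\mu(x,y)$ be positive, where $x$ consists of $N$ variables and has marginal $\nu$. Suppose that $\tau(\mu(\cdot\mid x))\le T$ for all $x$, and that flipping one variable of $x$ changes $\mu(x,y)$ by a factor of at most $R$. Then $\tau(\mu)\le4NRT\,\tau(\nu)$.*

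**Proof.** Let $g(x)$ and $V(x)$ be the mean and variance of $f$ given $x$. Then $\operatorname{Var}_\mu f=\nu[V]+\operatorname{Var}_\nu g$, and $\nu[V]\le T\mathcal E_\mu(f)$. Let $x^v$ be $x$ with $v$ flipped. By Jensen's inequality,

$$\begin{aligned}\nu\big[(g(x)-g(x^v))^2\big]&\le2\mu\big[(f(x,y)-f(x^v,y))^2\big]+2\mu\big[(f(x^v,y)-g(x^v))^2\big]\\&\le8R\,\mu[\operatorname{Var}_vf]+2R\,\nu[V].\end{aligned}$$

For the first term we used the fact that the two conditional probabilities at $v$ have product at least $1/(4R)$. For the second we used $\mu(x,y)\le R\mu(x^v,y)$. The left side is at least $4\nu[\operatorname{Var}_vg]$. Summing over $v$ gives $\mathcal E_\nu(g)\le(2R+NRT/2)\,\mathcal E_\mu(f)$, and the claim follows. ∎

**3.3 Factor Graphs with Logarithmic Parameters.** We first allow parameters of size $O(\log M)$. The circuit becomes a Bayesian network that may abandon its computation at any gate. This lets the sampler erase a computation and start another.

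**Proposition 6.** *From a sampling circuit one can construct a positive factor graph with $O(s)$ variables and relaxation time $M^{O(1)}$, in which $n$ of the variables are within total variation distance $\varepsilon/4$ of the circuit's output. Each variable lies in at most three factors. Each factor has at most four variables and oscillation $O(\log M)$.*

**Proof.** Insert copy gates so that each gate feeds at most two others. This changes $s$ by a constant factor. Put $\rho=\varepsilon/(8s)$ and $c_0=1$, and generate bits in the order $c_1,y_1,\dots,c_s,y_s$ by the rules

$$c_j=c_{j-1},\qquad y_j=c_j\wedge(\text{gate }j\text{ evaluated on the earlier }y\text{'s}). \tag{3.1}$$

As each bit is generated, flip it independently with probability $\rho$. The conditional probability tables are the factors. Their entries lie in $[\rho,1]$, and the stated incidence bounds hold. With probability at least $1-\varepsilon/4$ no flip occurs, and $y$ is then a run of the circuit.

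Given any initial segment of the bits, all the remaining bits are zero with probability at least $\rho^2(1-\rho)^{2s}\ge\rho^2/2$. Indeed, the at most two bits up to and including the next $c_j$ are each zero with probability at least $\rho$, and after that it is enough that no flip occurs. Apply part 1 of lemma 4, with $\nu$ concentrated on the zero state and $K=2/\rho^2$. ∎

A *gadget* is a product of factors in some terminal variables and some private variables. It *implements* $\psi$ with error $\delta$ if its sum over the private variables is, up to a constant, within a factor $e^{\pm\delta}$ of $\psi$. The next lemma is an approximate form of the planar reduction of Eaton and Ghahramani, with explicit control of the parameters.

**Lemma 7.** *A factor with at most four variables and oscillation at most $L$ can be implemented with error $\delta\in(0,\frac12)$ by an Ising gadget with $O(1)$ spins, maximum degree 3, and parameters $O(L+\log(1/\delta))$. The gadget can be drawn in a disc without crossings, with terminals of degree 1 on the boundary in any prescribed order.*

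**Proof.** Take a circuit of NAND gates and two-way branch points that computes the indicator $z_a=\mathbf 1[x=a]$ of every assignment $a$ to the terminals. Draw it in layers, with the terminals along the top. Remove the crossings with the usual planar circuit of three XORs, each made of four NANDs (McColl, 1981).

Place a 0/1 variable at each terminal, each branch point, and each of the three pins of every gate. Charge $(u-u')^2$ for a wire joining $u$ and $u'$. For a gate with inputs $u,u'$ and output $z$, charge

$$uu'+(3-2u-2u')(1-z),$$

following Rosenberg (1975). The total charge $\Phi$ is quadratic, and its graph is planar with maximum degree 3. It is a nonnegative integer that vanishes only at the correct evaluation.

Scale $\psi$ to take values in $[1,e^L]$, and use the weight $\exp(-\Lambda\Phi+\sum_az_a\log\psi(a))$. The correct evaluation contributes $\psi(x)$. All the others together contribute $O(e^{16L-\Lambda})$. Take $\Lambda=16L+\log(1/\delta)+O(1)$. ∎

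**Proposition 8.** *From a sampling circuit one can construct, in time $M^{O(1)}$, a square-lattice Ising model with parameters $O(\log M)$ and relaxation time $M^{O(1)}$, in which $n$ of the spins are within total variation distance $\varepsilon/3$ of the circuit's output.*

**Proof.** Start from proposition 6 and replace factors by gadgets in three rounds. Each gadget has error $\delta$, a sufficiently small inverse power of $M$.

*Wires.* Draw the bipartite graph of variables and factors with straight edges in general position. Let each factor act on fresh copies of its variables. Join each copy to its original by a path with couplings $\Lambda$ that follows the drawn edge, subdivided so that no path edge is crossed twice. Summing over a path of length $\ell$ flips the corresponding argument with probability at most $\ell e^{-2\Lambda}$. Since the factor has oscillation $O(\log M)$, some $\Lambda=O(\log M)$ gives error $\delta$. Now regard each pair of crossing edges as a single factor with four variables. The factor graph is planar, and each variable lies in at most three factors.

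*Pairwise factors.* Apply lemma 7 to every factor. This gives a planar Ising model of maximum degree 3.

*Lattice embedding.* Such a graph can be embedded efficiently in a grid of polynomial size, with its edges drawn as internally disjoint paths (Valiant, 1981). Give one edge of each path the original coupling, and give the others a large coupling $O(\log M)$, as in the first round.

Consider any one round, applied to a graph with $F$ factors. The new marginal on the old variables is $2F\delta$-close to the old model. Given the old variables, the gadgets are independent, and each has width $O(\log M)$ because it has constant size or can be ordered path by path. Flipping an old variable changes the weight by a factor $M^{O(1)}$. By lemmas 3 to 5, the round multiplies the relaxation time by at most $M^{O(1)}$. ∎

**3.4 Stars.** To remove the large parameters, we replace each spin by a gadget whose ports behave like independent noisy copies of that spin.

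**Definition 9.** *An "$(m,\delta)$-star" is an Ising model with distinguished spins $\pi_1,\dots,\pi_\ell$, called ports, that carry no field and whose joint law is $\delta$-close to*

$$S_m(\pi)=\frac12\sum_{x=\pm1}\ \prod_{i=1}^{\ell}\frac{1+mx\pi_i}{2}. \tag{3.2}$$

The spin $x$ in equation 3.2 need not be part of the gadget.

Let $P$ be an Ising model with $N$ spins, maximum degree at most 4, and parameters in $[-L,L]$. For each spin $v$, take an $(m,\delta)$-star $H_v$ with six groups of $k$ ports, where

$$km^2\tanh\beta\ge L. \tag{3.3}$$

For each edge $uv$, join an unused group of $H_u$ to an unused group of $H_v$ by a matching with couplings $J'_{uv}$. Put a field $h'_v$ on each port in a fifth group of $H_v$. These parameters are defined by

$$\tanh J'_{uv}=\frac{\tanh(J_{uv}/k)}{m^2},\qquad\tanh h'_v=\frac{\tanh(h_v/k)}{m}, \tag{3.4}$$

and by equation 3.3 they lie in $[-\beta,\beta]$. The ports in the sixth group are *spare*. Call the resulting model $Q$.

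**Lemma 10.** *Suppose that the stars lie in $\mathcal I(\Delta,\beta)$ and have width at most $W$, that $m$ is bounded away from 1, and that $N\delta\le1$. Then $Q$ is $2N\delta$-close to the marginal on its spins of a distribution $Q^*$ with additional variables $x\sim P$. Under $Q^*$, the spare ports are independent given $x$, and those of $H_v$ have mean $mx_v$. Moreover,*

$$\tau(Q)\le|Q|^{O(1)}e^{O(k+W)}\,\tau(P). \tag{3.5}$$

**Proof.** Write $\pi_v$ for the ports of $H_v$ and $\iota_v$ for its other spins. Let $A(\pi)$ be the product of the factors given by the added couplings and fields. Define

$$Q^*(x,\pi,\iota)\propto A(\pi)\prod_v\Big(H_v(\iota_v\mid\pi_v)\prod_i\frac{1+mx_v\pi_{v,i}}2\Big). \tag{3.6}$$

Summing over $x$ gives, up to a constant, the weight of $Q$ with each $H_v(\pi_v)$ replaced by $S_m(\pi_v)$. This proves closeness.

Now sum over $\iota$ and $\pi$ instead. Up to constants, each matching edge contributes

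$$1+m^2\tanh(J'_{uv})\,x_ux_v\ \propto\ e^{J_{uv}x_ux_v/k},$$

and each port with a field contributes $e^{h_vx_v/k}$. Hence $x\sim P$. The spare ports do not occur in $A$, so they have the stated law.

For the relaxation time, apply lemma 5 twice, bounding $T$ by lemma 4. First add $\pi$ to $x$. Given $x$, the ports split into independent pairs and single spins, and a flip in $x$ changes the weight by a factor $e^{O(k)}$. Then add $\iota$ to $(x,\pi)$. The conditional model has width at most $W$. A flip in $x$ has the same effect as before. Flipping a port changes both $H_v(\pi_v,\iota_v)$ and $H_v(\pi_v)$ by bounded factors, and so changes $Q^*$ by a bounded factor. Thus $Q^*$ satisfies bound 3.5, and lemma 3 transfers the bound to $Q$. ∎

Since $L=O(\log M)$ in proposition 8, we need stars with $O(\log M)$ ports, inverse polynomial error, and width $O(\log M)$.

**3.5 The Square Lattice.** A *brick* is a lattice rectangle with rows $0,\dots,w$ and $\ell D$ columns, where $D$ is odd. All its couplings equal $\beta$, and it has no fields. It is divided into $\ell$ *cells* of $D$ columns. Each cell has one port, which may be either the top or the bottom vertex of its middle column. Ordering the spins column by column shows that a brick has width $O(w)$.

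**Lemma 11.** *Let $\beta>\beta_c$, with $e^{2\beta}$ rational. There are constants $0<m_0<m_1<1$ with the following property. Given $\ell\ge2$ and $\delta\in(0,\frac12)$, one can compute, in time polynomial in $2^\ell/\delta$, numbers $w=O(\ell+\log(1/\delta))$, $D=O(w^2)$, and $m\in[m_0,m_1]$ such that every brick with these dimensions is an $(m,\delta)$-star.*

We use the random-cluster model with cluster weight 2 and edge parameter $p=1-e^{-2\beta}$. The following facts are standard (Grimmett, 2006).

- Giving each open cluster an independent fair sign produces the Ising model.
- Increasing events are positively correlated (the FKG inequality), and more wiring on the boundary makes them more likely.
- Given the other edges, each edge is open with probability between $p/2$ and $p$.
- The planar dual of the free measure is a wired random-cluster measure.

For $\beta>\beta_c$ the dual model is subcritical (see Beffara & Duminil-Copin, 2012). In a subcritical wired ball of radius $r$, the center is connected to the boundary with probability at most $e^{-cr}$ (Duminil-Copin, Raoufi, & Tassion, 2019, theorem 1.2). Consequently, under the free measure on any rectangle, a face $f$ at distance $r$ from the boundary satisfies

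$$\Pr(f\text{ is joined to the outer face by a dual-open path})\le Ce^{-cr}. \tag{3.7}$$

**Proof.** *Vertical crossings.* A *block* is a rectangle with rows $0,\dots,w$ and $2w+1$ columns. We claim that under its free measure, the two ends of its middle column are connected with probability at least some $a>0$ that does not depend on $w$.

If the ends are not connected, a dual-open cycle separates them. This cycle crosses the middle column. It also visits the outer face, since both ends lie on that face. Choose a constant $r_0$ so large that, by equation 3.7, with probability at least $\frac12$ no face beside the column at distance $r_0$ or more from the boundary is dual-connected to the outer face. If in addition the first and last $r_0$ edges of the column are open, no separating cycle exists. The FKG inequality gives $a=\frac12(p/2)^{2r_0}$.

Inside a larger rectangle, the same bound holds given all edges outside the block. So a run of $w$ disjoint blocks contains an open vertical crossing except with probability $\eta=(1-a)^w$.

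*Nearly independent events.* Let each cell consist of $4w+1$ blocks. The central $2w+1$ blocks form its *window*, and the $w$ blocks on either side form its *margins*. Let $Y_i$ be the event that port $i$ is connected, inside its window, to the opposite side of the brick. Let $\phi^0$ be the free measure on a cell, and put $\tilde m=\phi^0(Y_i)$. By symmetry, $\tilde m$ does not depend on the choice of port, and

$$a\le\tilde m\le1-(1-p)^3.$$

No path outside a cell joins its left side to its right side. Hence, given all edges outside the cell, the probability of $Y_i$ lies between $\phi^0(Y_i)$ and $\phi^+(Y_i)$. Here $\phi^+$ wires the left column together and, separately, the right column.

Under $\phi^0$, both margins have vertical crossings with probability at least $1-2\eta$. Condition on the leftmost crossing of the left margin and the rightmost crossing of the right margin. These are determined by the edges on and outside them. The edges between them then have the random-cluster law in which each of the two crossings is wired separately. This is also their law under $\phi^+$ given that all the other edges are open. By the FKG inequality, it gives $Y_i$ probability at least $\phi^+(Y_i)$. Therefore

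$$\phi^0(Y_i)\ge(1-2\eta)\,\phi^+(Y_i).$$

It follows that each $Y_i$ has probability in $[\tilde m,\tilde m+2\eta]$ given the others. Their indicators are thus within total variation distance $2\ell\eta$ of independent bits with mean $\tilde m$.

*The clusters of the ports.* Consider the event that both of the following hold:

1. The brick, less $w$ columns at each end, has an open horizontal crossing.
2. Every window has an open vertical crossing on each side of its central block.

If condition 1 fails, a dual-open path runs from top to bottom through a face in the middle row. By equation 3.7, this has probability $O(\ell De^{-cw/2})$. Condition 2 fails with probability at most $2\ell\eta$.

On this event, all ports for which $Y_i$ holds lie in the cluster of the horizontal crossing. If $Y_i$ fails, the cluster of port $i$ cannot meet either of the vertical crossings beside it, so it contains no other port. Thus the ports with $Y_i$ share one fair sign, and the rest have independent fair signs. For independent $Y_i$, this rule produces exactly $S_{\tilde m}$. So for $w\ge\ell$, the law of the ports is within total variation distance $O(w^3e^{-c'w})$ of $S_{\tilde m}$, where $c'>0$ is a constant.

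*Choice of parameters.* Compute the correlation of two ports in one brick by the transfer matrix method, in time $e^{O(w)}$. It equals $\tilde m^2+O(w^3e^{-c'w})$. Let $m$ be its square root. The ports of every brick are then within total variation distance $O(w^4e^{-c'w})$ of $S_m$. For large $w$, the number $m$ lies in a fixed interval $[m_0,m_1]\subset(0,1)$, so $S_m\ge((1-m_1)/2)^\ell$ everywhere. Taking $w$ to be a large multiple of $\ell+\log(1/\delta)$ turns the additive bound into $\delta$-closeness. ∎

**Theorem 12.** *The class $\mathcal L(\beta)$ is Gibbs universal for every $\beta>\beta_c$.*

**Proof.** Decrease $\beta$ slightly so that $e^{2\beta}$ is rational. Let $P$ be the model of proposition 8, with $N$ spins and parameters bounded by $L=O(\log M)$. Let $b=O(\log(n/\varepsilon))$ be an odd number, to be fixed below. Put

$$k=\max\big(b,\ \lceil L/(m_0^2\tanh\beta)\rceil\big),\qquad\delta=\varepsilon/(24N).$$

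Apply lemma 10, using the bricks of lemma 11 with $\ell=6k$.

To place the result in $\mathbb Z^2$, lay the bricks as in a wall. The brick of the spin $(i,j)$ goes in course $i+j$, displaced horizontally by $i-j$ half-lengths. Bricks of adjacent spins then face each other along half their length, with their cells aligned. Number the cells in each half from 1 to $3k$. The matchings between courses $r$ and $r+1$ use cells $1,\dots,k$ if $r$ is even, and cells $k+1,\dots,2k$ if $r$ is odd. The last $k$ cells of the left half carry the fields, and those of the right half hold the spare ports. Every cell has one port, and every matching edge is a vertical lattice edge. Thus $Q\in\mathcal L(\beta)$.

Both $k$ and $w$ are $O(\log M)$, so $\tau(Q)\le M^{O(1)}$ by equation 3.5. Round the parameters toward zero to $O(\log M)$ bits, keeping the model $\varepsilon/12$-close to the unrounded one. By lemma 3, the relaxation time remains polynomial.

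Let $B_i$ consist of $b$ spare ports of the $i$th output spin. Up to total variation distance $\varepsilon/2$, the readout spins are generated by drawing an output $x$ of the circuit and then drawing independent spins with

$$\mathbb E[\sigma_v\mid x]=mx_i\qquad(v\in B_i). \tag{3.8}$$

By Hoeffding's inequality, some majority is wrong with probability at most $ne^{-bm_0^2/2}$. Choose $b$ so that this is at most $\varepsilon/2$. ∎

**3.6 Graphs of Bounded Degree.** To reach threshold 1.1, we construct stars with no error at all. The first step is to show that weak couplings on a graph of degree 3 implement every sufficiently weak factor exactly. As in proposition 13 and corollary 14 of Eaton and Ghahramani (2013), which build on a three-spin gadget of Leisink, we assemble the factor from soft-XORs. The bounds on degree and parameters call for a different construction.

**Lemma 13.** *Fix $\ell$ and $\beta>0$. Every function on $\{-1,1\}^\ell$ sufficiently near the constant 1 is implemented with zero error by a gadget in $\mathcal I(3,\beta)$ whose terminals are pairwise nonadjacent, have degree at most 1, and carry no field.*

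**Proof.** Call a function *available* if it has such a gadget. Put $\theta=\tanh\beta$ and $\chi_S=\prod_{i\in S}\sigma_i$, and let $U$ be the linear operator with $U\chi_S=\theta^{|S|}\chi_S$. If $\psi$ and $\psi'$ are available, then so is

$$\psi*\psi'=U(\psi\psi'). \tag{3.9}$$

To see this, identify the terminals of the two gadgets, make them private, and attach a new terminal to each with coupling $\beta$. We can also negate an argument of an available function, by negating the coupling at that terminal.

We claim that for each nonempty $S$, the soft-XOR $1+t\chi_S$ is available for all small $|t|$. It is enough to obtain one $t\ne0$. Indeed, multiplying the hyperbolic tangent of one terminal's coupling by a number in $[-1,1]$ multiplies $t$ by that number.

For $|S|=1$, attach the terminal to a private spin with a field. For $|S|=2$, attach both terminals to a private spin without a field.

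For $|S|=3$, one private spin implements $\psi=\cosh(\beta(1+\sigma_1+\sigma_2+\sigma_3))$. Let $\psi'$ be $\psi$ with $\sigma_1$ and $\sigma_2$ negated. The product $\psi\psi'$ depends only on $u=\sigma_1\sigma_2$ and $\sigma_3$. As a matrix in these two variables it is

$$\begin{bmatrix}\cosh4\beta&\cosh^22\beta\\ \cosh^22\beta&1\end{bmatrix},$$

with determinant $-\sinh^42\beta\ne0$. The operator $U$ multiplies this matrix on both sides by invertible matrices. So $\psi*\psi'$ is a nonsingular matrix $G(u,\sigma_3)$. Negating $\sigma_2$ and $\sigma_3$ gives $G(-u,-\sigma_3)$. The product of these two functions equals $G_{++}G_{--}$ when $u\sigma_3=1$ and $G_{+-}G_{-+}$ otherwise, and these values differ. Their $*$-product is therefore proportional to $1+t\sigma_1\sigma_2\sigma_3$ with $t\ne0$.

Larger sets follow by induction, on joining two gadgets at a private spin $z$:

$$\frac12\sum_z(1+t\chi_Sz)(1+t'z\sigma\sigma')=1+tt'\chi_S\,\sigma\sigma'.$$

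Finally, combine the functions $1+t_S\chi_S$, for all nonempty $S$, by the operation $*$ in a fixed order, and normalize the result to have mean 1. This is a smooth map from the $2^\ell-1$ numbers $t_S$ to the functions of mean 1. It sends the origin to the constant 1, and its derivative there with respect to $t_S$ is a nonzero multiple of $\chi_S$. The inverse function theorem completes the proof. ∎

We use Sly's gadget in the following form. It is the zero-field Ising case of Cai et al. (2016, lemma 9, with definitions 6 and 7), restricted to the terminals on one side of their bipartite graph.

> Assume condition 1.1, with $e^{2\beta}$ rational. There are constants $0<q^-<q^+<1$ with the following property. For every $\ell$ and $\gamma>0$, some graph of maximum degree at most $\Delta$, with all couplings $-\beta$ and no fields, has $\ell$ vertices of degree at most $\Delta-1$ whose joint law is $\gamma$-close to the equal mixture of two product laws. In these two laws, each spin is $+1$ with probability $q^+$ and $q^-$, respectively.

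**Proposition 14.** *Let $\Delta\ge3$ and $(\Delta-1)\tanh\beta>1$. There is an $m\in(0,1)$ such that, for every $\ell$, the class $\mathcal I(\Delta,\beta)$ contains an $(m,0)$-star with $\ell$ ports, each of degree at most 2.*

**Proof.** We may assume that $e^{2\beta}$ is rational. Without fields, every spin has mean zero, so letting $\gamma\to0$ shows that $q^++q^-=1$. The mixture above is therefore $S_{q^+-q^-}$.

Attach a new leaf to each of the $\ell$ vertices with coupling $\beta$, and take these leaves as the ports. Their law $H$ is $\gamma$-close to $S_m$, where $m=(q^+-q^-)\tanh\beta$. For small enough $\gamma$, lemma 13 implements the ratio $S_m/H$ exactly. Attach that gadget to the ports. Their law becomes proportional to $H\cdot(S_m/H)=S_m$. ∎

**Theorem 15.** *If $\Delta\ge3$ and $(\Delta-1)\tanh\beta>1$, then $\mathcal I(\Delta,\beta)$ is Gibbs universal.*

**Proof.** Again assume that $e^{2\beta}$ is rational. By proposition 14, there is an $(m',0)$-star with $6k$ ports such that $k(m')^2\tanh\beta\ge1$. This is one finite object, independent of the circuit. The conditions on it are polynomial equations and inequalities, with rational coefficients, in $m'$ and the hyperbolic tangents of its parameters. We may therefore take these numbers to be algebraic, and compute them efficiently to any precision.

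Let $P$ be the model given by theorem 12 for the parameter bound $\frac12\log3$, which lies between $\beta_c$ and 1. Apply lemma 10 to $P$, with $L=1$ and this star. Each port gains at most one edge, so the result $Q$ lies in $\mathcal I(\Delta,\beta)$. Now $k$ and $W$ are constants and $\delta=0$, so $\tau(Q)\le M^{O(1)}$.

Replace each readout spin of $P$ by one spare port of its star. Postpone the rounding in theorem 12 until this point. Then equation 3.8 holds with $mm'$ in place of $m$, and it suffices to increase $b$ by a constant factor. ∎

**3.7 At and Below the Threshold.** The converse needs no assumption on the size of the model, its fields, or its mixing time. It includes the case of equality.

**Theorem 16.** *Let $\Delta\ge3$, $\beta>0$, and $(\Delta-1)\tanh\beta\le1$. Let $Q$ be an Ising model with maximum degree at most $\Delta$, couplings in $[-\beta,\beta]$, and arbitrary fields. Let $X_1,\dots,X_n$ be $\pm1$-valued functions of disjoint sets $B_1,\dots,B_n$ of at most $b$ spins each, where $b\ge1$. If $X$ is within total variation distance $1/10$ of $n$ copies of one fair spin, then $n=O(b^3)$. In particular, $\mathcal I(\Delta,\beta)$ is not Gibbs universal.*

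**Proof.** Any conditional marginal at a vertex $v$ equals the root marginal in the tree of self-avoiding walks from $v$ (Weitz, 2006; Jung & Shah, 2006). In this tree, copies of conditioned vertices are fixed to their given values. Leaves that close a cycle are fixed to values that do not depend on the conditioning. The effective fields, or half log-odds, satisfy

$$\lambda_u=h_u+\sum_{u'\text{ child of }u}g_{J_{uu'}}(\lambda_{u'}),\qquad g_J(\lambda)=\operatorname{atanh}(\tanh J\,\tanh\lambda), \tag{3.10}$$

with $\lambda=\pm\infty$ at fixed nodes.

Put $\theta=\tanh\beta$ and $\xi(d)=2g_\beta(d/2)$. Since $|g_J'|$ is even and nonincreasing on $[0,\infty)$, we have

$$|g_J(\lambda)-g_J(\lambda')|\le\xi(|\lambda-\lambda'|),\qquad\xi\le2\beta,\qquad\xi(d+d')\le\xi(d)+\theta d'. \tag{3.11}$$

The function $\xi$ is strictly concave on $[0,\infty)$, and $\xi(d)=\theta d-\theta(1-\theta^2)d^3/12+O(d^5)$. Hence $(\Delta-1)\xi(d)\le d-cd^3$ on $[0,2\beta\Delta]$, for some $c>0$. Iterating this inequality shows that arbitrary changes at depth $r$ alter the root field by $O(r^{-1/2})$.

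For $v\in B_1$ and $j\ne1$, let $I(v,j)$ be the sum of $2\beta\theta^{t-1}$ over all self-avoiding walks from $v$ that end in $B_j$ and have length $t\le r$. Compare two conditionings that fix the same vertices and differ only on $B_j$. Induction up the tree, using equation 3.11, shows that the root fields differ by at most

$$I(v,j)+O(r^{-1/2}).$$

The same bound holds for the marginals at $v$. There are at most $\Delta(\Delta-1)^{t-1}$ walks of length $t$, and the sets are disjoint, so $\sum_jI(v,j)\le2\beta\Delta r$. We can therefore choose $j$ with $\sum_{v\in B_1}I(v,j)\le2\beta\Delta rb/(n-1)$.

Given two assignments to $B_j$, couple the spins of $B_1$ one at a time. The two conditional laws of $B_1$ are within total variation distance

$$\frac{2\beta\Delta rb}{n-1}+O(br^{-1/2}).$$

Take $r$ to be a large multiple of $b^2$. If $n$ exceeds a large multiple of $b^3$, this distance is at most $1/10$. Each value of $X_1$ has probability at most $6/10$, and hence at most $7/10$ given any assignment to $B_j$. So $Q(X_1=X_j)\le7/10$, whereas the hypothesis gives $Q(X_1=X_j)\ge9/10$. ∎

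**3.8 Summary.** For $\Delta\ge3$, theorems 15 and 16 show that $\mathcal I(\Delta,\beta)$ is Gibbs universal exactly when $(\Delta-1)\tanh\beta>1$. Theorem 12 gives planar models that are Gibbs universal for every $\beta>\beta_c$. On the square lattice our converse covers only $\tanh\beta\le1/3$, so we do not claim that $\beta_c$ is the exact threshold there.

## 4 Consequences

In this section, $\mathcal C$ is either $\mathcal I(\Delta,\beta)$ with $\Delta\ge3$ and $(\Delta-1)\tanh\beta>1$, or $\mathcal L(\beta)$ with $\beta>\beta_c$.

**4.1 Translating Algorithms.**

**Corollary 17.** *Let $\mathcal A$ be any class of discrete factor graphs with nonnegative rational entries and nonzero partition functions, with states encoded in binary. The following are equivalent, where "polynomial" refers to the input length and $1/\varepsilon$.*

1. *Models in $\mathcal A$ can be sampled to total variation error $\varepsilon$ in randomized polynomial time.*
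2. *Each model in $\mathcal A$ can be converted, in deterministic polynomial time, to a model in $\mathcal C$ that has polynomial relaxation time and a readout within total variation distance $\varepsilon$ of the original.*

**Proof.** Given statement 1, unroll the algorithm on its input into a sampling circuit, and apply theorem 12 or 15. Given statement 2, run the Gibbs sampler and take the majorities. In each direction, allow error $\varepsilon/2$ for each of the two steps. ∎

Statement 1 holds whenever conditional marginals can be estimated to inverse polynomial accuracy in polynomial time, since the variables can then be drawn in turn (Jerrum, Valiant, & Vazirani, 1986). It covers bipartite perfect matchings (Jerrum, Sinclair, & Vigoda, 2004). It also covers systems of XOR constraints, which in general have no exact binary pairwise representation (Eaton & Ghahramani, 2013).

**4.2 Inference in Rapidly Mixing Models.** Fix $a,\kappa>0$. In the *rapid marginal problem*, we are given a model $Q$ with rational parameters and a spin $v$. We are promised that $\tau(Q)\le|Q|^a$ and that $|Q[\sigma_v]|\ge\kappa$. We must find the sign of $Q[\sigma_v]$.

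On $\mathcal I(\Delta,\beta)$ with $(\Delta-1)\tanh\beta\le1$, this problem is solvable in deterministic polynomial time. By the proof of theorem 16, it suffices to truncate the SAW tree at depth $O(\kappa^{-2})$.

**Corollary 18.** *For each class $\mathcal C$ there is a $\kappa>0$ such that, for every $a>0$, the rapid marginal problem on $\mathcal C$ is complete for promise-BPP under deterministic polynomial-time reductions. If the problem has randomized circuits of polynomial size and polylogarithmic depth, then every language in P has nonuniform circuits of polynomial size and polylogarithmic depth.*

**Proof.** The Gibbs sampler places the problem in promise-BPP. Conversely, take a circuit that accepts with probability at least $2/3$ or at most $1/3$, so that its $\pm1$ output has mean at least $1/3$ in absolute value. Apply our construction, and let $v$ be one readout spin. The coefficient of $x_i$ in equation 3.8 is at least a constant $\bar m>0$. With $\varepsilon=\bar m/6$, the mean of $\sigma_v$ has the correct sign and magnitude at least $\kappa=\bar m/6$. Adding isolated spins leaves $\tau$ unchanged, and polynomially many of them make $\tau(Q)\le|Q|^a$.

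For the second claim, take a circuit for a language in P and treat its input bits as constant gates. In lemma 7, the table of a factor affects only fields, once the bound $L$ is fixed. In the later steps, each new field depends on at most one old field. So for a given input length, the graph and the couplings are fixed, and each field depends on at most one input bit. The reduction thus has nonuniform circuits of constant depth. Compose these with the assumed circuits, amplify, and fix the random bits. ∎

## 5 Conclusion

For binary pairwise models of bounded degree, parameter magnitude decides whether Gibbs sampling is a general-purpose sampling algorithm. At or below the tree threshold, short readouts cannot even hold many copies of one random bit. Above it, rapidly mixing models approximate the output of every efficient sampler.

The construction is not a practical one. Its polynomials have large degree, and it uses nonuniform couplings of both signs. We also make no claim about mixing after spins are clamped, so evidence must be supplied to the circuit before the reduction.

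Two questions remain open here. The first is whether $\beta_c$ is the exact threshold on the square lattice. The second is whether a model with a single fixed interaction, such as the hard-core model, is Gibbs universal throughout its nonuniqueness region.
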